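\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\title{The Optimal H\"older Exponent of Brenier Maps\\ between Planar Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

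\begin{document}

\maketitle

\begin{abstract}
Let $0<\lambda<\Lambda$, let $\Omega$ and $\Omega^{*}$ be bounded convex domains in $\R^{2}$, and let $T$ be the Brenier map from a measurable density on $\Omega$ with values in $[\lambda,\Lambda]$ to Lebesgue measure on $\Omega^{*}$. We prove that $T$ and $T^{-1}$ are H\"older continuous up to the boundary with exponent
\[
\alpha=\frac{\arctan\bigl((\lambda/\Lambda)^{1/4}\bigr)}{\arctan\bigl((\Lambda/\lambda)^{1/4}\bigr)},
\]
and that no larger exponent is possible, even in the interior. The boundaries need not be smooth or strictly convex. The same exponent is optimal for the interior $C^{1,\alpha}$ regularity of planar Alexandrov solutions of $\lambda\leq\det\D^{2}\Phi\leq\Lambda$. This gives the sharp form, in dimension two, of the interior and boundary regularity theorems of Heinz and Caffarelli. For positive H\"older continuous densities on the closures of two bounded convex planar domains, we deduce that the Brenier map is Lipschitz up to a fixed power of a logarithm.
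\end{abstract}

\section{Introduction}

\subsection{The problem}

Let $T=\nabla\Phi$ be the Brenier map \cite{Brenier,McCann} between two measures on $\R^{d}$ with convex supports. Gw\'o\'zd\'z \cite{Gwozdz} recently proved that $T$ is globally Lipschitz if the source is Gaussian and the target is log-concave with compact support. This estimate requires no regularity of the boundary and is expressed through directional widths. In its diameter form, it has the exact constant of an explicit extremal model. Its hypotheses, however, are one-sided bounds on the second derivatives of the log-densities.

We look for a result of the same precision when the densities are only measurable and lie between positive constants. All that is then known about the potential is that
\begin{equation}\label{eq:MA}
0<\lambda\leq\det\D^{2}\Phi\leq\Lambda .
\end{equation}
Heinz \cite{Heinz} in the plane, and Caffarelli \cite{Caf91,Caf92a} in all dimensions, showed that $T$ is locally H\"older continuous. Caffarelli \cite{Caf92b} also proved that it is H\"older continuous up to the boundary if both supports are bounded and convex. By examples of Wang \cite{Wang}, the exponent must tend to zero as $\Lambda/\lambda\to\infty$. The sharp quantity to be found is therefore an exponent. To our knowledge, it has not been determined for any $d\geq2$ and any ratio $\Lambda/\lambda>1$.

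In this paper, we determine it for $d=2$ and every ratio. We show that the optimal exponent is attained, and that it is the same at the boundary of an arbitrary convex domain as in the interior. Our method is two-dimensional, and the problem for $d\geq3$ is left open (see Section \ref{sec:open}).

\subsection{Notation}

Throughout the paper, $0<\lambda<\Lambda$, and we set
\begin{equation}\label{eq:alpha}
k:=(\Lambda/\lambda)^{1/4},
\qquad
\alpha:=\frac{\arctan(1/k)}{\arctan k}\in(0,1),
\qquad
\delta:=1-\alpha.
\end{equation}
A domain is a nonempty connected open set, and $|E|$ is the Lebesgue measure of $E$. We write $e_{1},e_{2}$ for the standard basis of $\R^{2}$, $e^{\perp}$ for the rotation of a vector $e$ by $\pi/2$, and $Q_{r}:=[-r,r]^{2}$. The width of a bounded set $\Omega$ along a unit vector $e$ is $w_{\Omega}(e):=\sup_{x,x'\in\Omega}\langle x-x',e\rangle$. Subscripts $s$ and $t$ denote partial derivatives. A convex function $\Phi$ is an Alexandrov solution of $\det\D^{2}\Phi=f$ if $|\partial\Phi(E)|=\int_{E}f\dd x$ for all Borel sets $E$. We identify a Brenier map with its continuous representative whenever it has one.

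\subsection{Main results}

Our main result is the following global estimate.

\begin{theorem}[Global H\"older estimate]\label{thm:global}
Let $\Omega,\Omega^{*}\subset\R^{2}$ be bounded convex domains, let $f:\Omega\to[\lambda,\Lambda]$ be measurable with $\int_{\Omega}f\dd x=|\Omega^{*}|$, and let $T$ be the Brenier map from $f\dd x$ to Lebesgue measure on $\Omega^{*}$. Then $T$ is a homeomorphism from $\overline\Omega$ onto $\overline{\Omega^{*}}$, and
\[
T\in C^{0,\alpha}(\overline\Omega),
\qquad
T^{-1}\in C^{0,\alpha}(\overline{\Omega^{*}}).
\]
More precisely, suppose that $\lambda\Lambda=1$, which can be arranged by a dilation of $\Omega^{*}$. For a unit vector $e$, set
\[
B(e):=\frac{w_{\Omega}(e^{\perp})}{w_{\Omega}(e)^{\alpha}}
+\frac{w_{\Omega^{*}}(e)}{w_{\Omega^{*}}(e^{\perp})^{\alpha}}.
\]
Then, for all $x,x'\in\overline\Omega$,
\begin{align}
|T(x)-T(x')|&\leq C\delta^{-19}B(e)\,|\langle x-x',e\rangle|^{\alpha}
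&&\text{if }T(x)-T(x')\in\R e,\label{eq:forward}\\
|x-x'|&\leq C\delta^{-19}B(e)\,|\langle T(x)-T(x'),e^{\perp}\rangle|^{\alpha}
&&\text{if }x-x'\in\R e^{\perp},\label{eq:inverse}
\end{align}
where $C$ depends only on an upper bound for $\Lambda/\lambda$.
\end{theorem}

The choice of a uniform target is not a restriction. If a Brenier map $T$ sends $f_{0}\dd x$ on $\Omega$ to $f_{1}\dd y$ on $\Omega^{*}$, where $f_{1}>0$, then it sends $(f_{0}/f_{1}\circ T)\dd x$ to Lebesgue measure on $\Omega^{*}$. The theorem thus applies whenever $\lambda\leq f_{0}(x)/f_{1}(y)\leq\Lambda$ for all $x\in\Omega$ and $y\in\Omega^{*}$.

\begin{theorem}[Optimality]\label{thm:sharp}
For all $0<\lambda<\Lambda$, there exist $\Omega\ni0$, $\Omega^{*}$, and $f$ as in Theorem \ref{thm:global} such that $f$ takes only the values $\lambda$ and $\Lambda$, and
\[
T(x_{1},0)=\bigl((\lambda\Lambda)^{1/4}x_{1}^{\alpha},\,0\bigr)
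\qquad(0\leq x_{1}<1).
\]
In particular, $T$ is not H\"older continuous with any exponent larger than $\alpha$ at the interior point $0$.
\end{theorem}

The exponent is unchanged if the density is pinched relative to a H\"older continuous function, and there is a local version which involves no boundary condition.

\begin{theorem}[Variable reference densities]\label{thm:variable}
The following statements hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.6em]
\item In the setting of Theorem \ref{thm:global}, replace the bounds on $f$ by $\lambda h\leq f\leq\Lambda h$, where $h$ is positive and H\"older continuous on $\overline\Omega$. Then the $C^{0,\alpha}$ seminorms of $T$ and $T^{-1}$ are at most $C\delta^{-19}$, where $C$ depends only on $\Omega$, $\Omega^{*}$, $h$, and an upper bound for $\Lambda$ and $1/\lambda$.
\item Let $U\subset\R^{2}$ be a convex domain, let $h$ be positive and locally H\"older continuous on $U$, and let $\Phi:U\to\R$ be an Alexandrov solution of $\det\D^{2}\Phi=f$ with $\lambda h\leq f\leq\Lambda h$. Then $\Phi\in C^{1,\alpha}_{\mathrm{loc}}(U)$, and $(\nabla\Phi)^{-1}\in C^{0,\alpha}_{\mathrm{loc}}(\nabla\Phi(U))$.
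\end{enumerate}
\end{theorem}

With $h=1$, part (ii) and Theorem \ref{thm:sharp} identify $\alpha$ as the optimal interior exponent for \eqref{eq:MA} in the plane. If $h$ is the Gaussian density, part (ii) applies to bounded measurable perturbations of the transport from the planar Gaussian to a convex body, since the Brenier potential is then an Alexandrov solution \cite{Caf92a}.

Because the constant in part (i) is polynomial in $1/\delta$, we also obtain information at the exponent one.

\begin{corollary}[H\"older densities]\label{cor:log}
Let $T$ be the Brenier map between two probability densities which are positive and H\"older continuous on the closures of bounded convex domains $\Omega,\Omega^{*}\subset\R^{2}$. Then there exists $C<\infty$ such that
\[
|T(x)-T(x')|\leq C|x-x'|\Bigl(\log\frac1{|x-x'|}\Bigr)^{19}
\qquad\bigl(x,x'\in\overline\Omega,\ 0<|x-x'|\leq\tfrac18\bigr).
\]
\end{corollary}

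Part (ii) has the following consequence for the Minkowski problem.

\begin{corollary}[Convex surfaces with pinched curvature]\label{cor:minkowski}
Let $K\subset\R^{3}$ be a convex body whose surface area measure has a density on the unit sphere with values in $[\lambda,\Lambda]$. Then $\partial K$ is of class $C^{1,\alpha}$, and so is the support function of $K$ on the unit sphere.
\end{corollary}

\subsection{Constants}

The exponent satisfies
\[
1-\alpha\sim\frac1\pi\log\frac\Lambda\lambda
\quad\text{as }\Lambda/\lambda\to1,
\qquad
\alpha\sim\frac2\pi\Bigl(\frac\lambda\Lambda\Bigr)^{1/4}
\quad\text{as }\Lambda/\lambda\to\infty.
\]
For example, $\alpha=1/2$ when $\Lambda/\lambda=9$, and $\alpha=1/3$ when $\Lambda/\lambda=17+12\sqrt2$. The classical quasiconformal argument, recalled below, gives the interior exponent $(\lambda/\Lambda)^{1/2}$, so even the order of $\alpha$ is different from what that argument suggests. The power $19$ comes from a pigeonhole argument, and we have not tried to optimise it.

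\subsection{Related works}

\paragraph{Lipschitz bounds.}
The dimension-free estimates of \cite{Gwozdz} assume one-sided Hessian bounds on the log-densities, and those of \cite{GwozdzLip} allow Lipschitz perturbations of such log-densities. The maximum principles in these papers differentiate the densities and do not apply to \eqref{eq:MA}. We take from \cite{Gwozdz} the aim of a global bound through directional widths with an explicit extremal model, but our proofs are independent of it.

\paragraph{Interior regularity.}
The planar theory begins with the work of Alexandrov on convex surfaces of bounded curvature \cite{Alexandrov}, and H\"older estimates for the gradient are due to Heinz \cite{Heinz} (see also Nikolaev and Shefel' \cite{NS}). If $\lambda\Lambda=1$ and $y=\nabla\Phi(x)$, the change from the mixed coordinates $(y_{1},x_{2})$ to $(x_{1},y_{2})$ is $(\Lambda/\lambda)^{1/2}$-quasiconformal (compare \cite[Section 5.2]{DF}). The H\"older continuity of quasiconformal maps \cite{AIM} then gives the exponent $(\lambda/\Lambda)^{1/2}$. In general dimension, Forzani and Maldonado \cite{FM} made the exponent in Caffarelli's theorem explicit.

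The corresponding Sobolev estimate is due to De Philippis, Figalli, and Savin \cite{DFS} and to Schmidt \cite{Schmidt}. Its optimal exponent was recently found by Lu, Yan, Yu, and Zhou \cite{LYYZ} in the plane and in \cite{SharpInt} in all dimensions, and \cite{SharpGlob} contains global estimates. These results do not give Theorem \ref{thm:global} through Morrey's embedding. The embedding needs an integrability exponent larger than $2$, while the optimal one tends to $1$ as $\Lambda/\lambda\to\infty$ \cite{Wang}.

\paragraph{Boundary regularity.}
For smooth uniformly convex domains and smooth positive densities, the Brenier map is smooth up to the boundary \cite{Delanoe,Caf96,Urbas}, and Chen, Liu, and Wang \cite{CLW} obtained global $C^{2,\alpha}$ estimates without uniform convexity. For arbitrary convex domains, Savin and Yu \cite{SY} proved global $W^{2,p}$ estimates for all finite $p$ in the plane with constant densities. Collins and Tong \cite{CT} proved $C^{1,1-\eps}$ estimates in all dimensions for H\"older densities. They also characterised pointwise $C^{1,1}$ regularity for polygons, which can fail, so the logarithmic factor in Corollary \ref{cor:log} cannot be removed altogether. That corollary strengthens the $C^{1,1-\eps}$ estimate in the plane.

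\paragraph{Linear equations.}
Our basic identity is the weak form of the equation for the partial Legendre transform, a classical tool in the plane. It says that a certain measure is an adjoint solution, in the sense of Bauman \cite{Bauman}, of a linear equation in nondivergence form. An adjoint equation is also used in \cite{LYYZ}. Our test function is a homogeneous fundamental solution of a Bellman operator, of the kind studied by Armstrong, Sirakov, and Smart \cite{ASS}. The arctangent in \eqref{eq:alpha} and the four sectors in our example have an antecedent in the sharp H\"older exponent of Piccinini and Spagnolo \cite{PS} for isotropic equations in divergence form. The anisotropic homogeneity of the example is that of \cite{Wang}.

\subsection{Proof strategy}

Let $\lambda\Lambda=1$, so that $f=\det\D^{2}\Phi$ takes values in $[k^{-2},k^{2}]$. We write $y=T(x)$ and use the mixed coordinates $(s,t)=(y_{1},x_{2})$, centred at a fixed point. For every smooth function $\psi(s,t)$, the symmetry of $\D T$ gives
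\[
\int_{\Omega}(\psi_{tt}+f\psi_{ss})\dd x
=\oint_{\partial\Omega}\bigl(\psi_{s}\dd y_{2}-\psi_{t}\dd x_{1}\bigr).
\]
No derivative of $f$ appears here. We construct a function, homogeneous of degree $1-\alpha$, for which the integrand on the left is nonnegative for \emph{every} value of $f$ in $[k^{-2},k^{2}]$. It is glued from four pieces, and the pieces match precisely when $\alpha$ is given by \eqref{eq:alpha}. After mollification at scale $r$, it shows that the set $\{|s|,|t|\leq r\}$ has area $O(r^{1+\alpha})$. A second test function turns this into the H\"older estimate in the interior.

At the boundary, the right-hand side has no sign. Its unfavourable part is carried by at most eight arcs, and at any one scale it may be as large as the quantity that we wish to bound. The main observation is that this cannot happen at many scales. On each arc, one of $|s|$ and $|t|$ is a concave function, and concavity bounds the \emph{product} of the contributions of the arc at two different scales. A scalar lemma then bounds the sum over all scales, with no loss in the exponent.

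\subsection{Organisation}

Section \ref{sec:smooth} contains the estimates for smooth data. In Section \ref{sec:approx}, we pass to general data and prove Theorems \ref{thm:global} and \ref{thm:variable} and the two corollaries. We construct the extremal example in Section \ref{sec:sharp} and state two open questions in Section \ref{sec:open}.

\section{Estimates in the smooth setting}\label{sec:smooth}

\subsection{The smooth setting}

In this section, $c$ and $C$ denote positive constants which depend only on an upper bound for $k$, unless we say otherwise. In particular, they do not degenerate as $\delta\to0$. We make the following assumptions.
\begin{enumerate}[label=(S\arabic*),leftmargin=3.2em]
\item $\Omega,\Omega^{*}\subset\R^{2}$ are bounded convex domains with smooth boundaries of positive curvature.
\item $\Phi\in C^{\infty}(\overline\Omega)$ is convex, and $T=\nabla\Phi$ is a diffeomorphism from $\overline\Omega$ onto $\overline{\Omega^{*}}$.
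\end{enumerate}
We set $f:=\det\D^{2}\Phi$ and regard $y=T(x)$ as a function of $x$. We fix a base point $x^{0}\in\Omega$, set $y^{0}:=T(x^{0})$, and define the mixed coordinates
\[
\zeta=(s,t):=(y_{1}-y_{1}^{0},\,x_{2}-x_{2}^{0}).
\]
They satisfy
\begin{equation}\label{eq:pairing}
\langle y-y^{0},x-x^{0}\rangle=s(x_{1}-x_{1}^{0})+t(y_{2}-y_{2}^{0}).
\end{equation}
The two quantities to be estimated are
\[
m(r):=\int_{\Omega\cap\{\zeta\in Q_{r}\}}(1+f)\dd x,
\qquad
\omega(r):=\int_{\partial\Omega\cap\{\zeta\in Q_{r}\}}\bigl(|\rd x_{1}|+|\rd y_{2}|\bigr).
\]

The leftmost and rightmost points of $\overline\Omega$ divide $\partial\Omega$ into a lower arc $X^{-}$ and an upper arc $X^{+}$. On $X^{-}$, the coordinate $t$ is a convex function of $x_{1}$, and on $X^{+}$, it is a concave function of $x_{1}$. In the same way, the lowest and highest points of $\overline{\Omega^{*}}$ divide $\partial\Omega^{*}$ into a left arc and a right arc. We denote their preimages under $T$ by $Y^{-}$ and $Y^{+}$. On $Y^{-}$, the coordinate $s$ is a convex function of $y_{2}$, and on $Y^{+}$, it is a concave function of $y_{2}$.

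\subsection{The adjoint identity}

In integrals over $\Omega$ or $\partial\Omega$, functions of $(s,t)$ are always evaluated at $\zeta(x)$.

\begin{lemma}[Adjoint identity]\label{lem:identity}
Under \textup{(S1)}--\textup{(S2)}, every $\psi\in C^{\infty}(\R^{2})$ satisfies
\begin{equation}\label{eq:identity}
\int_{\Omega}(\psi_{tt}+f\psi_{ss})\dd x
+\int_{X^{-}}\psi_{t}\,|\rd x_{1}|+\int_{Y^{-}}\psi_{s}\,|\rd y_{2}|
=\int_{X^{+}}\psi_{t}\,|\rd x_{1}|+\int_{Y^{+}}\psi_{s}\,|\rd y_{2}|.
\end{equation}
\end{lemma}

\begin{proof}
Since $\rd s=\rd y_{1}$ and $\rd t=\rd x_{2}$, we have
\[
\rd\bigl(\psi_{s}\,\rd y_{2}-\psi_{t}\,\rd x_{1}\bigr)
=\psi_{tt}\,\rd x_{1}\wedge\rd x_{2}+\psi_{ss}\,\rd y_{1}\wedge\rd y_{2}
+\psi_{st}\,(\rd x_{1}\wedge\rd y_{1}+\rd x_{2}\wedge\rd y_{2}).
\]
The last bracket vanishes because $\D T$ is symmetric. Therefore,
\begin{equation}\label{eq:exact}
\rd\bigl(\psi_{s}\,\rd y_{2}-\psi_{t}\,\rd x_{1}\bigr)=(\psi_{tt}+f\psi_{ss})\,\rd x_{1}\wedge\rd x_{2}.
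\end{equation}
We apply Stokes' theorem with $\partial\Omega$ oriented anticlockwise. The coordinate $x_{1}$ increases along $X^{-}$ and decreases along $X^{+}$. As $T$ preserves orientation, $y_{2}$ increases along $Y^{+}$ and decreases along $Y^{-}$. This gives the signs in \eqref{eq:identity}.
\end{proof}

The first application of the identity shows that $m$ and $\omega$ control the increments of $T$ and $T^{-1}$.

\begin{lemma}[Segments]\label{lem:segments}
Assume \textup{(S1)}--\textup{(S2)}, let $x^{1}\in\Omega\setminus\{x^{0}\}$, and set $y^{1}:=T(x^{1})$ and $r:=|\zeta(x^{1})|$. If $y^{1}-y^{0}\in\R e_{2}$, then
\[
|y^{1}-y^{0}|\leq C\Bigl(\frac{m(2r)}{r}+\omega(2r)\Bigr).
\]
If $x^{1}-x^{0}\in\R e_{1}$, the same bound holds for $|x^{1}-x^{0}|$.
\end{lemma}

\begin{proof}
By \eqref{eq:pairing} and strict convexity, $r>0$. Let $\chi$ be a smooth function supported in $Q_{2r}$, with $0\leq\chi\leq1$, $\chi=1$ on $Q_{r}$, and $|\D^{j}\chi|\leq Cr^{-j}$ for $j=1,2$. For $0<\eps\leq r$, we set $\xi_{\eps}(s):=(s^{2}+\eps^{2})^{1/2}$ and $\psi:=\chi(s,t)\xi_{\eps}(s)$. On $Q_{2r}$,
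\[
|\nabla\psi|\leq C,
\qquad
|\psi_{tt}|\leq\frac Cr,
\qquad
\psi_{ss}\geq\chi\,\xi_{\eps}''-\frac Cr.
\]
Lemma \ref{lem:identity} and the change of variables $\rd y=f\dd x$ give
\[
\int_{\Omega^{*}}\chi\bigl(\zeta(T^{-1}(y))\bigr)\,\xi_{\eps}''(y_{1}-y_{1}^{0})\dd y
\leq C\Bigl(\frac{m(2r)}{r}+\omega(2r)\Bigr).
\]
Suppose that $y^{1}-y^{0}\in\R e_{2}$. The segment $[y^{0},y^{1}]$ lies in the open set $\Omega^{*}$. Along it, $s=0$, and $t$ is monotone because $T^{-1}$ is a monotone map. Hence $|t|\leq r$ and $\chi=1$ on the segment. By continuity, $\chi\geq1/2$ on a thin rectangle which has the segment as its axis. Since $\xi_{\eps}''\geq0$ and $\int_{-a}^{a}\xi_{\eps}''\to2$ for every $a>0$, the lower limit of the left-hand side as $\eps\to0$ is at least $|y^{1}-y^{0}|$.

If $x^{1}-x^{0}\in\R e_{1}$, we take $\psi:=\chi(s,t)\xi_{\eps}(t)$. The main term is then $\int_{\Omega}\chi\,\xi_{\eps}''(x_{2}-x_{2}^{0})\dd x$, and we argue in the same way along the segment $[x^{0},x^{1}]$.
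\end{proof}

\subsection{The extremal test function}

Let $\vartheta:=\arctan k\in(\pi/4,\pi/2)$. The definition \eqref{eq:alpha} is equivalent to
\begin{equation}\label{eq:matching}
(1+\alpha)\vartheta=\frac\pi2.
\end{equation}
With the principal branch of the power, we define
\[
\Gamma(s,t):=\frac1\delta\re\bigl(\max\{|s|,|t|\}+ik\min\{|s|,|t|\}\bigr)^{\delta}.
\]
This function is homogeneous of degree $\delta$, even in each variable, and symmetric in $s$ and $t$.

\begin{lemma}[Homogeneous subsolution]\label{lem:Gamma}
The function $\Gamma$ belongs to $C^{1}(\R^{2}\setminus\{0\})\cap W^{2,1}_{\mathrm{loc}}(\R^{2})$. Away from the diagonals $\{|s|=|t|\}$, it satisfies $|\D^{j}\Gamma(\zeta)|\leq C|\zeta|^{\delta-j}$ for $j=1,2$, as well as $s\Gamma_{s}\geq0$, $t\Gamma_{t}\geq0$, and
\[
\Gamma_{tt}+a\Gamma_{ss}\geq0
\qquad\text{for every }a\in[k^{-2},k^{2}].
\]
\end{lemma}

\begin{proof}
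In the sector $\{|t|<s\}$, we write $z:=s+ikt=|z|e^{i\theta}$, where $|\theta|<\vartheta$. There, $\Gamma=\delta^{-1}\re z^{\delta}$, and
\begin{equation}\label{eq:Gamma-derivatives}
\begin{aligned}
\Gamma_{s}&=|z|^{-\alpha}\cos(\alpha\theta), &
\Gamma_{t}&=k|z|^{-\alpha}\sin(\alpha\theta),\\
\Gamma_{ss}&=-\alpha|z|^{-1-\alpha}\cos\bigl((1+\alpha)\theta\bigr), \qquad&
\Gamma_{tt}&=-k^{2}\Gamma_{ss}.
\end{aligned}
\end{equation}
With the symmetries of $\Gamma$, these formulas give the bounds on the derivatives and the signs of $s\Gamma_{s}$ and $t\Gamma_{t}$.

By \eqref{eq:matching}, we have $\cos(\alpha\vartheta)=\sin\vartheta=k\cos\vartheta=k\sin(\alpha\vartheta)$. The one-sided limits of $\Gamma_{s}$ and $\Gamma_{t}$ therefore agree on the ray $\{s=t>0\}$. In other words, the normal derivative vanishes there, so $\Gamma$ is $C^{1}$ across this ray and, by symmetry, on $\R^{2}\setminus\{0\}$. Since $\alpha<1$, the function $|\zeta|^{-1-\alpha}$ is locally integrable, and the integral of $|\nabla\Gamma|$ over the circle $\{|\zeta|=\eps\}$ tends to zero with $\eps$. It follows that $\Gamma\in W^{2,1}_{\mathrm{loc}}(\R^{2})$.

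Finally, \eqref{eq:matching} shows that $\Gamma_{ss}\leq0$ where $|t|<|s|$. Hence $\Gamma_{tt}+a\Gamma_{ss}=(a-k^{2})\Gamma_{ss}\geq0$ there. Where $|s|<|t|$, we write $\Gamma_{tt}+a\Gamma_{ss}=a(\Gamma_{ss}+a^{-1}\Gamma_{tt})$, exchange $s$ and $t$, and use $a^{-1}\in[k^{-2},k^{2}]$.
\end{proof}

\begin{lemma}[Test functions]\label{lem:test}
For every $r>0$, there exists $\psi^{r}\in C^{\infty}(\R^{2})$ such that $\psi=\psi^{r}$ has the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.6em]
\item $\psi_{tt}+a\psi_{ss}\geq0$ on $\R^{2}$ for every $a\in[k^{-2},k^{2}]$.
\item $\psi_{ss}\geq cr^{-1-\alpha}$ and $\psi_{tt}\geq cr^{-1-\alpha}$ on $Q_{3r}$.
\item $|\psi|\leq C\delta^{-1}(r+|\zeta|)^{\delta}$ and $|\D^{j}\psi|\leq C(r+|\zeta|)^{\delta-j}$ for $j=1,2$.
\item $t\psi_{t}\geq0$ and $|\psi_{t}|\leq C|t|(r+|\zeta|)^{-1-\alpha}$, and the same holds with $s$ in place of $t$.
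\end{enumerate}
\end{lemma}

\begin{proof}
We fix a smooth, radial, and radially nonincreasing probability density $\eta$ supported in the unit disc, and set $G:=\Gamma*\eta$. The function $G$ has the symmetries of $\Gamma$, and it satisfies (a) by Lemma \ref{lem:Gamma}. We let one derivative fall on $\Gamma$ and the others on $\eta$. Since the integral of $|\zeta|^{-\alpha}$ over any unit disc is at most $2\pi$, this gives $|\D^{j}G|\leq C$ for $j=1,2,3$. For $|\zeta|\geq2$ and $j=1,2$, we may let all derivatives fall on $\Gamma$. Hence
\[
|\D^{j}G|\leq C(1+|\zeta|)^{\delta-j}\qquad(j=1,2).
\]

Next, $G_{ss}(0)=-\int\Gamma_{s}\eta_{s}$, and $-\Gamma_{s}\eta_{s}\geq0$ everywhere. On the part of the unit disc where $|t|<s$, formula \eqref{eq:Gamma-derivatives} and the inequality $\alpha\vartheta\leq\pi/4$ give $\Gamma_{s}\geq1/(\sqrt2\,k)$. It follows that $G_{ss}(0)=G_{tt}(0)\geq c$. By the bound on $\D^{3}G$, there exists $\tau\in[c,1]$ such that $G_{ss},G_{tt}\geq c$ on $Q_{3\tau}$. The function
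\[
\psi^{r}(\zeta):=(r/\tau)^{\delta}\,G(\tau\zeta/r)
\]
therefore satisfies (a), (b), and (c).

For $t\geq0$, the oddness of $\Gamma_{t}$ in $t$ gives
\[
G_{t}(s,t)=\int_{\{t'>0\}}\Gamma_{t}(s',t')\bigl[\eta(s-s',t-t')-\eta(s-s',t+t')\bigr]\dd s'\dd t'\geq0,
\]
which is the sign condition in (d). If $|t|\geq r+|s|$, the bound in (d) follows from (c) with $j=1$. Otherwise, $r+|\zeta|\leq2(r+|s|)$, and we integrate $|\psi_{tt}|\leq C(r+|s|)^{-1-\alpha}$ from the line $\{t=0\}$, on which $\psi_{t}$ vanishes. The statements for $\psi_{s}$ follow by symmetry.
\end{proof}

\subsection{Two scalar lemmas}

The first lemma is the standard discrete Gronwall inequality.

\begin{lemma}\label{lem:gronwall}
Let $M_{n},S_{n},\eps_{n}\geq0$ for $n\geq0$, where $(S_{n})$ is nondecreasing. If $M_{n}\leq S_{n}+\sum_{j<n}\eps_{j}M_{j}$ for all $n$, then $M_{n}\leq S_{n}\exp\bigl(\sum_{j<n}\eps_{j}\bigr)$.
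\end{lemma}

\begin{proof}
The products $P_{n}:=\prod_{j<n}(1+\eps_{j})$ satisfy $P_{n}=1+\sum_{j<n}\eps_{j}P_{j}$, so $M_{n}\leq S_{n}P_{n}$ by induction.
\end{proof}

The second lemma sums the boundary errors over all scales.

\begin{lemma}[Summation over scales]\label{lem:summation}
Let $A\geq1$, $b>0$, and $a_{i,j}\geq0$ for $1\leq i\leq8$ and $j\geq0$. Set $S_{n}:=b+\sum_{i}\sum_{j<n}a_{i,j}$, and suppose that
\begin{equation}\label{eq:product}
a_{i,j}\,a_{i,n}\leq A^{2}\,2^{-\delta(n-j)}S_{j}^{2}
\qquad(1\leq i\leq8,\ 0\leq j\leq n).
\end{equation}
Then $S_{n}\leq(9A\Theta)^{9}b$ for all $n$, where $\Theta:=2^{10}A^{2}\delta^{-2}$.
\end{lemma}

\begin{proof}
The case $j=n$ of \eqref{eq:product} gives $a_{i,n}\leq AS_{n}$, so $S_{n+1}\leq9AS_{n}$. Let $n_{0}:=0$, and let $n_{l+1}$ be the first $n$ with $S_{n}>\Theta S_{n_{l}}$, as long as such an index exists. Then $S_{n_{l+1}}\leq9A\Theta S_{n_{l}}$. It is thus enough to show that $n_{9}$ does not exist.

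Suppose that it does, and consider the nine blocks $J_{l}:=\{j:n_{l}\leq j<n_{l+1}\}$, where $0\leq l\leq8$. Since $S_{n_{l+1}}-S_{n_{l}}\geq S_{n_{l+1}}/2$, each block has an index $i$ with
\[
\sum_{j\in J_{l}}a_{i,j}\geq\frac{S_{n_{l+1}}}{16}.
\]
Two blocks $J_{l}$ and $J_{l'}$, with $l<l'$, have the same index $i$. We sum \eqref{eq:product} over $j\in J_{l}$ and $n\in J_{l'}$, and use $1-2^{-\delta}\geq\delta/2$. This gives
\[
2^{-8}S_{n_{l+1}}S_{n_{l'+1}}
\leq\frac{A^{2}S_{n_{l+1}}^{2}}{(1-2^{-\delta})^{2}}
\leq4A^{2}\delta^{-2}S_{n_{l+1}}^{2}.
\]
Hence $S_{n_{l'+1}}\leq\Theta S_{n_{l+1}}\leq\Theta S_{n_{l'}}$, which contradicts the definition of $n_{l'+1}$.
\end{proof}

\subsection{The mass estimate}

We can now prove the main estimate. The case $E=0$ suffices for Theorem \ref{thm:global}, and the case $E>0$ is needed for Theorem \ref{thm:variable}.

\begin{proposition}[Mass estimate]\label{prop:mass}
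Assume \textup{(S1)}--\textup{(S2)}, and set $R:=\max\{\diam\Omega,\diam\Omega^{*}\}$. Suppose that, for some $E\geq0$ and $\sigma\in(0,1]$,
\begin{equation}\label{eq:almost-pinched}
\dist\bigl(f,[k^{-2},k^{2}]\bigr)\leq E\,(|\zeta|/R)^{\sigma}\qquad\text{on }\Omega.
\end{equation}
Then, with $B:=B(e_{2})$ as in Theorem \ref{thm:global},
\[
\frac{m(r)}{r}+\omega(r)\leq C'\delta^{-19}B\,r^{\alpha}\qquad(r>0),
\]
where $C'$ depends only on $E$, $\sigma$, and an upper bound for $k$.
\end{proposition}

\begin{proof}
Let
\[
\ell:=w_{\Omega}(e_{1}),\qquad w:=w_{\Omega}(e_{2}),\qquad
\ell^{*}:=w_{\Omega^{*}}(e_{2}),\qquad w^{*}:=w_{\Omega^{*}}(e_{1}),
\]
so that $B=\ell w^{-\alpha}+\ell^{*}(w^{*})^{-\alpha}$. The statement is invariant under a simultaneous change of sign of $x_{2}$ and $y_{2}$, and likewise of $x_{1}$ and $y_{1}$. We may therefore assume that
\begin{equation}\label{eq:position}
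\max_{\overline\Omega}t\geq\frac w2,
\qquad
\max_{\overline\Omega}s\geq\frac{w^{*}}2.
\end{equation}
We split $\omega=\omega^{-}+\omega^{+}$, where $\omega^{\pm}$ collects the integral of $|\rd x_{1}|$ over $X^{\pm}$ and that of $|\rd y_{2}|$ over $Y^{\pm}$. We also set
\[
r_{n}:=2^{-n}R,
\qquad
M_{n}:=r_{n}^{-1-\alpha}m(r_{n})+r_{n}^{-\alpha}\omega^{-}(r_{n})
\qquad(n\geq0).
\]
Note that $\zeta(\overline\Omega)\subset Q_{r_{0}}$.

\smallskip
\textit{The arcs $X^{+}$ and $Y^{+}$.}
On $X^{+}$, the coordinate $t$ is a concave function of $x_{1}$ on an interval of length $\ell$, and its maximum is at least $w/2$ by \eqref{eq:position}. If $r\leq w/4$, its slope has modulus at least $w/(4\ell)$ wherever $t\leq r$. The set $\{|t|\leq r\}$ then consists of at most two intervals of total length at most $16\ell r/w$. For $r>w/4$, we bound this length by $\ell$. The same argument applies to $Y^{+}$, and we obtain
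\begin{equation}\label{eq:omega-plus}
\omega^{+}(r)\leq16B\,r^{\alpha}\qquad(r>0).
\end{equation}

For $p\geq0$, the concave function $t+p$ is positive on an interval of length at most $\ell$. On this interval, it lies above the tent function which has the same maximum and vanishes at the endpoints. Integrating the tent function, and arguing in the same way on $Y^{+}$, we find
\begin{equation}\label{eq:tent}
\int_{X^{+}\cap\{t+p>0\}}(t+p)^{-\alpha}\,|\rd x_{1}|
+\int_{Y^{+}\cap\{s+p>0\}}(s+p)^{-\alpha}\,|\rd y_{2}|
\leq\frac{2B}{\delta}.
\end{equation}

\smallskip
\textit{The eight arcs.}
Both domains are convex, so each of $s$ and $t$ is monotone on the two arcs of $\partial\Omega$ which join its minimum point to its maximum point. We cut the arc $X^{-}\cap\{t\leq0\}$ at the minimum point of $t$ and at the two extremal points of $s$. We cut the arc $Y^{-}\cap\{s\leq0\}$ at the minimum point of $s$ and at the two extremal points of $t$. This gives at most eight closed arcs $\gamma_{i}$, and both $s$ and $t$ are monotone on each of them.

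If $\gamma_{i}$ comes from $X^{-}$, we parametrise it by $x_{1}$ and set $g_{i}:=-t$. If it comes from $Y^{-}$, we parametrise it by $y_{2}$ and set $g_{i}:=-s$. In both cases, $g_{i}$ is nonnegative and concave. By monotonicity, the parameters for which $\zeta\in Q_{r_{j}}$ form a compact interval $I_{i,j}$, possibly empty, and these intervals decrease with $j$. We define
\[
H_{i,j}:=\max_{I_{i,j}}g_{i}\leq r_{j},
\qquad
a_{i,j}:=r_{j}^{-1-\alpha}\,|I_{i,j}|\,H_{i,j},
\qquad
S_{n}:=\frac B\delta+\sum_{i=1}^{8}\sum_{j<n}a_{i,j},
\]
where $a_{i,j}:=0$ if the arc is absent or the interval is empty.

\smallskip
\textit{Testing the identity.}
We fix $n\geq0$, write $r:=r_{n}$, and apply Lemma \ref{lem:identity} to
\[
\psi(s,t):=\psi^{r}(s+2r,\,t+2r).
\]
The shift makes both first derivatives positive on $Q_{r}$. Indeed, by Lemma \ref{lem:test}(b) and (d),
\[
\psi_{ss},\psi_{tt}\geq cr^{-1-\alpha},
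\qquad
\psi_{s},\psi_{t}\geq cr^{-\alpha}
\qquad\text{on }Q_{r}.
\]
The points with $\zeta\in Q_{r}$ thus contribute at least $cM_{n}$ to the left-hand side of \eqref{eq:identity}.

Every other point satisfies $\zeta\in Q_{r_{j}}\setminus Q_{r_{j+1}}$ for some $j<n$, and then
\[
r+|\zeta+(2r,2r)|\geq\frac{|\zeta|}3\geq\frac{r_{j}}6.
\]
At such a point, Lemma \ref{lem:test}(a) and (c), with \eqref{eq:almost-pinched}, give
\[
\psi_{tt}+f\psi_{ss}\geq-CE\,2^{-\sigma j}\,r_{j}^{-1-\alpha}.
\]
By Lemma \ref{lem:test}(d), $\psi_{t}$ can be negative only if $t<-2r$, and in that case $\psi_{t}\geq-C|t|r_{j}^{-1-\alpha}$. The same holds for $\psi_{s}$. The negative contributions of $X^{-}$ and $Y^{-}$ therefore come from the arcs $\gamma_{i}$, and their total size is at most $C\sum_{i}\sum_{j<n}a_{i,j}$.

Finally, Lemma \ref{lem:test}(d) gives $\psi_{t}\leq C(t+2r)^{-\alpha}$ if $t+2r>0$ and $\psi_{t}\leq0$ otherwise, and similarly for $\psi_{s}$. By \eqref{eq:tent}, the right-hand side of \eqref{eq:identity} is at most $CB/\delta$. Altogether,
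\[
M_{n}\leq CS_{n}+CE\sum_{j<n}2^{-\sigma j}M_{j}.
\]
Lemma \ref{lem:gronwall} now yields
\begin{equation}\label{eq:M-S}
M_{n}\leq AS_{n}\qquad(n\geq0),
\end{equation}
where $A\geq1$ depends only on $E$, $\sigma$, and an upper bound for $k$.

\smallskip
\textit{The product inequality.}
If $g\geq0$ is continuous and concave on a compact interval $I'$, and $I\subset I'$ is a nonempty compact interval, then
\begin{equation}\label{eq:concave}
|I|\max_{I'}g\leq|I'|\max_{I}g.
\end{equation}
This is clear if the maximum over $I'$ is attained in $I$. If $I=[p,p']$ and it is attained at $p''>p'$, concavity gives $g(p')\geq\frac{p'-p}{p''-p}g(p'')$, which implies \eqref{eq:concave}. The case $p''<p$ is symmetric.

Let $j\leq n$, and suppose that $I_{i,n}$ is nonempty. By \eqref{eq:concave}, we have $|I_{i,n}|H_{i,j}\leq|I_{i,j}|H_{i,n}$. Since $H_{i,n}\leq r_{n}$ and $|I_{i,j}|\leq\omega^{-}(r_{j})$, it follows that
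\[
a_{i,j}\,a_{i,n}
\leq(r_{j}r_{n})^{-1-\alpha}\,|I_{i,j}|^{2}\,r_{n}^{2}
=\Bigl(\frac{r_{n}}{r_{j}}\Bigr)^{\delta}\bigl(r_{j}^{-\alpha}|I_{i,j}|\bigr)^{2}
\leq2^{-\delta(n-j)}M_{j}^{2}.
\]
The bound is trivial if $I_{i,n}$ is empty. With \eqref{eq:M-S}, this is the hypothesis \eqref{eq:product}.

\smallskip
\textit{Conclusion.}
Lemma \ref{lem:summation}, with $b=B/\delta$, and \eqref{eq:M-S} give $M_{n}\leq C'\delta^{-19}B$ for all $n$. If $r\leq R$, we choose $n$ with $r_{n}/2<r\leq r_{n}$ and use the monotonicity of $m$ and $\omega^{-}$, together with \eqref{eq:omega-plus}. For $r\geq R$, both $m$ and $\omega$ are constant, so the estimate follows from the case $r=R$.
\end{proof}

\section{Approximation and proofs of the main theorems}\label{sec:approx}

\subsection{Convex domains}

We use the following theorem of Delano\"e, Caffarelli, and Urbas \cite{Delanoe,Caf96,Urbas}. If \textup{(S1)} holds, $f\in C^{\infty}(\overline\Omega)$ is positive, and $\int_{\Omega}f=|\Omega^{*}|$, then the Brenier potential from $f\dd x$ to Lebesgue measure on $\Omega^{*}$ satisfies \textup{(S2)} and $\det\D^{2}\Phi=f$. Only this qualitative statement is needed.

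\begin{proof}[Proof of Theorem \ref{thm:global}]
If we divide $\Phi$ by $(\lambda\Lambda)^{1/4}$, we may assume that $\lambda\Lambda=1$, so that $f$ takes values in $[k^{-2},k^{2}]$.

Suppose first that \textup{(S1)}--\textup{(S2)} hold and that $x,x'\in\Omega$ are distinct. We apply the same rotation to the source and the target, so that $e=e_{2}$, and take $x^{0}=x'$ and $x^{1}=x$. In the case of \eqref{eq:forward}, we have $|\zeta(x^{1})|=|\langle x-x',e\rangle|$. In the case of \eqref{eq:inverse}, we have $|\zeta(x^{1})|=|\langle T(x)-T(x'),e^{\perp}\rangle|$. Both estimates follow from Lemma \ref{lem:segments} and Proposition \ref{prop:mass} with $E=0$.

For general data, we choose convex domains $\Omega_{n}\supset\overline\Omega$ with smooth boundaries of positive curvature which converge to $\Omega$ in the Hausdorff distance. We extend $f$ to $\R^{2}$ by the value $\lambda$ and mollify it. This gives smooth functions $f_{n}$ with values in $[\lambda,\Lambda]$ such that $f_{n}\to f$ in $L^{1}(\Omega)$. We approximate $\Omega^{*}$ in the same way by domains $\Omega_{n}^{*}$, dilated by factors which tend to one so that $|\Omega_{n}^{*}|=\int_{\Omega_{n}}f_{n}$.

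The corresponding Brenier maps $T_{n}$ satisfy \textup{(S2)}, and hence \eqref{eq:forward} and \eqref{eq:inverse} on $\overline\Omega$, with constants $B_{n}(e)$ which converge to $B(e)$ uniformly in $e$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $\overline\Omega$. The limit is the gradient of a convex function in $\Omega$. Passing to the limit in
\[
\int_{\Omega_{n}}F(T_{n})f_{n}\dd x=\int_{\Omega_{n}^{*}}F\dd y
\qquad(F\in C(\R^{2})),
\]
we see that it sends $f\dd x$ to Lebesgue measure on $\Omega^{*}$. By uniqueness \cite{Brenier,McCann}, the limit is $T$.

If $T(x)\neq T(x')$, the direction of $T_{n}(x)-T_{n}(x')$ converges to that of $T(x)-T(x')$, so \eqref{eq:forward} passes to the limit. So does \eqref{eq:inverse}, which shows that $T$ is injective on $\overline\Omega$. The compact set $T(\overline\Omega)$ is the support of the target measure, namely $\overline{\Omega^{*}}$. Since $B$ is bounded on the unit circle, both H\"older estimates follow.
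\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variable}\textup{(i)}]
Let $L\geq2$ be an upper bound for $\Lambda$ and $1/\lambda$. In this proof, all constants and exponents other than $\alpha$ and $\delta$ depend only on $\Omega$, $\Omega^{*}$, $h$, and $L$. We extend $h$ to $\R^{2}$ with the same upper and lower bounds and the same H\"older seminorm, and we extend $f/h$ by the value $\lambda$. Let $h_{n}$ and $g_{n}$ be mollifications of these two functions. We repeat the preceding approximation with $f_{n}:=h_{n}g_{n}$. It suffices to bound the H\"older seminorms of $T_{n}$ and $T_{n}^{-1}$ uniformly in $n$.

We first apply \eqref{eq:inverse} with the crude bounds $L^{-1}\min h\leq f_{n}\leq L\max h$. This gives $c>0$ and $p\geq2$ such that
\[
\langle T_{n}(x)-T_{n}(x^{0}),x-x^{0}\rangle\geq c|x-x^{0}|^{p}
\qquad(x,x^{0}\in\Omega_{n}).
\]
We now fix $x^{0}$ and any orthonormal coordinates, and divide the potential by $(\lambda\Lambda)^{1/4}h_{n}(x^{0})^{1/2}$. This factor is bounded above and below. The new determinant $\tilde f$ satisfies
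\[
k^{-2}\frac{h_{n}(x)}{h_{n}(x^{0})}\leq\tilde f(x)\leq k^{2}\frac{h_{n}(x)}{h_{n}(x^{0})}.
\]
By \eqref{eq:pairing}, we have $|x-x^{0}|^{p}\leq C|\zeta|$. The H\"older continuity of $h_{n}$ therefore gives \eqref{eq:almost-pinched} for $\tilde f$, with $E$ and $\sigma$ independent of $n$, $x^{0}$, and the coordinates. We conclude by Proposition \ref{prop:mass} and Lemma \ref{lem:segments}, as before.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:log}]
Let $f_{0}$ and $f_{1}$ be the two densities. The map $T$ sends $h\dd x$ to Lebesgue measure on $\Omega^{*}$, where $h:=f_{0}/f_{1}\circ T$. By Theorem \ref{thm:global}, $T$ is H\"older continuous on $\overline\Omega$, and hence so is $h$. For every $k\in(1,\sqrt3]$, Theorem \ref{thm:variable}(i) applies with $f=h$, $\lambda=k^{-2}$, and $\Lambda=k^{2}$. As $k$ ranges over this interval, $\delta$ ranges over $(0,1/2]$. Thus
\[
|T(x)-T(x')|\leq C\delta^{-19}|x-x'|^{1-\delta}
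\qquad(0<\delta\leq1/2),
\]
with $C$ independent of $\delta$. We take $1/\delta=\log(1/|x-x'|)$, which is larger than $2$.
\end{proof}

\subsection{Alexandrov solutions}

We recall the classical facts that we need (see \cite{Alexandrov,Heinz,Caf91} and the book \cite{Figalli}). Let $\Phi$ be an Alexandrov solution of $\det\D^{2}\Phi=f$ in a convex domain $U\subset\R^{2}$, where $f$ and $1/f$ are locally bounded. Then $\Phi$ is strictly convex and of class $C^{1}$, so $T=\nabla\Phi$ is a homeomorphism onto an open set. Moreover, for every disc $D\Subset U$, there exist $c>0$ and $p\geq2$ such that
\begin{equation}\label{eq:strict}
\langle T(x)-T(x'),x-x'\rangle\geq c|x-x'|^{p}
\qquad(x,x'\in\overline D).
\end{equation}
By the definition of an Alexandrov solution, $T$ sends $f\dd x$ to Lebesgue measure on $T(U)$.

\begin{proof}[Proof of Theorem \ref{thm:variable}\textup{(ii)}]
We fix open discs $D'\Subset D\Subset U$, a base point $x^{0}\in D'$, and orthonormal coordinates. The constants below may depend on all the data, but not on $x^{0}$ or on the coordinates. We divide $\Phi$ by $(\lambda\Lambda)^{1/4}h(x^{0})^{1/2}$, and we define $\zeta$ and $m$ as before, with $D$ in place of $\Omega$.

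By \eqref{eq:pairing} and \eqref{eq:strict}, we have $|x-x^{0}|^{p}\leq C|\zeta|$ on $\overline D$. There are thus constants $R>0$ and $\sigma\in(0,1]$ such that $\{x\in\overline D:\zeta\in Q_{R}\}$ is a compact subset of $D$ and
\[
\dist\bigl(f,[k^{-2},k^{2}]\bigr)\leq C|\zeta|^{\sigma}\qquad\text{on }D.
\]

We claim that, for every smooth $\psi$ supported in the interior of $Q_{R}$,
\begin{equation}\label{eq:weak-identity}
\int_{D}(\psi_{tt}+f\psi_{ss})\dd x=0.
\end{equation}
Indeed, the mollifications $\Phi_{\eps}$ converge to $\Phi$ in $C^{1}(\overline D)$, so their mixed coordinates $\zeta_{\eps}$ converge uniformly to $\zeta$. For small $\eps$, the function $\psi(\zeta_{\eps})$ and the derivatives of $\psi$ at $\zeta_{\eps}$ vanish outside the compact set above. The identity for $\Phi_{\eps}$ then follows from \eqref{eq:exact}. Since the Monge--Amp\`ere measures of $\Phi_{\eps}$ converge weakly to $f\dd x$, we obtain \eqref{eq:weak-identity}.

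Let $\chi$ be a smooth cutoff supported in the interior of $Q_{R}$ and equal to one near $Q_{R/2}$. We set $r_{n}:=2^{-n}R$ and $M_{n}:=r_{n}^{-1-\alpha}m(r_{n})$, and we apply \eqref{eq:weak-identity} to $\chi\psi^{r_{n}}$ for $n\geq1$. By Lemma \ref{lem:test}, the integrand has the following lower bounds:
\begin{itemize}[leftmargin=2em]
\item $cr_{n}^{-1-\alpha}(1+f)$ where $\zeta\in Q_{r_{n}}$;
\item $-C2^{-\sigma j}r_{j}^{-1-\alpha}$ where $\zeta\in Q_{r_{j}}\setminus Q_{r_{j+1}}$ and $1\leq j<n$;
\item $-C$ where $\zeta\in Q_{R}\setminus Q_{R/2}$.
\end{itemize}
Therefore, $M_{n}\leq C+C\sum_{j<n}2^{-\sigma j}M_{j}$. This also holds for $n=0$, and Lemma \ref{lem:gronwall} gives
\[
m(r)\leq Cr^{1+\alpha}\qquad(0<r\leq R).
\]

Let $x^{1}\neq x^{0}$ be at a sufficiently small distance from $x^{0}$, which can be chosen uniformly in $x^{0}\in D'$. Then $[x^{0},x^{1}]\subset D$, $[T(x^{0}),T(x^{1})]\subset T(D)$, and $2|\zeta(x^{1})|<R$. The proof of Lemma \ref{lem:segments} uses only these inclusions, the change of variables formula, the continuity and monotonicity of $T$ and $T^{-1}$, and the identity for test functions supported in $Q_{2|\zeta(x^{1})|}$. By \eqref{eq:weak-identity}, it applies here with $\omega=0$. If we choose the coordinates so that $T(x^{1})-T(x^{0})\in\R e_{2}$, we obtain $|T(x^{1})-T(x^{0})|\leq C|x^{1}-x^{0}|^{\alpha}$. If we choose them so that $x^{1}-x^{0}\in\R e_{1}$, we obtain $|x^{1}-x^{0}|\leq C|T(x^{1})-T(x^{0})|^{\alpha}$.
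\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minkowski}]
Let $g$ be the density of the surface area measure, and let $\Phi(x)$ be the value of the support function of $K$ at $(x,-1)$, where $x\in\R^{2}$. The set $\partial\Phi(E)$ is the horizontal projection of the part of $\partial K$ whose outer normals are $\nu(x):=(x,-1)/\sqrt{1+|x|^{2}}$ with $x\in E$. Hence $\Phi$ is an Alexandrov solution of
\[
\det\D^{2}\Phi=g(\nu(x))\,(1+|x|^{2})^{-2}.
\]
By Theorem \ref{thm:variable}(ii), $\Phi$ is locally $C^{1,\alpha}$, and so is its Legendre transform on the open set $\nabla\Phi(\R^{2})$. The graph of the latter is the part of $\partial K$ whose outer normals point into the open lower hemisphere. After a rotation, this covers any given normal direction and any given boundary point.
\end{proof}

\section{Sharpness}\label{sec:sharp}

The extremal potential is most easily described by its partial Legendre transform. We choose the domains as the two images of a square in the mixed coordinates, and both turn out to be convex.

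\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Since we may multiply the potential by $(\lambda\Lambda)^{1/4}$, it is enough to treat $\lambda=k^{-2}$ and $\Lambda=k^{2}$. Let $q:=1+1/\alpha>2$. By \eqref{eq:alpha},
\begin{equation}\label{eq:q}
q\arctan(1/k)=\frac\pi2.
\end{equation}
We define
\[
Z(s,t):=
\begin{cases}
\phantom{-}q^{-1}\re\,(|s|+it/k)^{q},&|t|\leq|s|,\\[2pt]
-q^{-1}\re\,(|t|+is/k)^{q},&|s|\leq|t|.
\end{cases}
\]
Both expressions vanish on the diagonals by \eqref{eq:q}, and $Z$ is odd under reflection in either diagonal. Hence $Z$ is $C^{1}$ with a locally Lipschitz gradient.

In the sector $\{|t|<s\}$, the number $z:=s+it/k$ satisfies $|\arg z|<\pi/(2q)$, so
\[
Z_{ss}=(q-1)\re z^{q-2}\geq(q-1)\sin(\pi/q)\,|z|^{q-2},
\qquad
Z_{tt}=-k^{-2}Z_{ss}.
\]
By symmetry, $Z_{ss}$ and $-Z_{tt}$ are comparable to $|(s,t)|^{q-2}$ away from the diagonals, and
\begin{equation}\label{eq:ratio}
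-\frac{Z_{tt}}{Z_{ss}}=
\begin{cases}
k^{-2},&|t|<|s|,\\
k^{2},&|s|<|t|.
\end{cases}
\end{equation}
It follows that the maps
\[
P(s,t):=(Z_{s}(s,t),\,t),
\qquad
P^{*}(s,t):=(s,\,-Z_{t}(s,t))
\]
are homeomorphisms of $\R^{2}$ which are locally bi-Lipschitz away from the origin.

\smallskip
\textit{The potential.}
Let
\[
\Phi(x):=\sup_{s\in\R}\bigl\{sx_{1}-Z(s,x_{2})\bigr\}.
\]
Since $Z$ is concave in its second variable, $\Phi$ is a supremum of convex functions and is therefore convex. At $x=P(s,t)$, the supremum is attained only at $s$. Hence $\Phi$ is differentiable and $T:=\nabla\Phi=P^{*}\circ P^{-1}$. By \eqref{eq:ratio}, the Jacobian $f$ of $T$ takes only the values $k^{-2}$ and $k^{2}$, up to a null set, and $T$ sends $f\dd x$ to Lebesgue measure by the area formula. For $s\geq0$, we have $P(s,0)=(s^{1/\alpha},0)$ and $P^{*}(s,0)=(s,0)$. Thus $T(x_{1},0)=(x_{1}^{\alpha},0)$ for $x_{1}\geq0$.

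\smallskip
\textit{The domains.}
Let $\Omega$ and $\Omega^{*}$ be the images of $(-1,1)^{2}$ under $P$ and $P^{*}$, so that $T(\Omega)=\Omega^{*}$. For $|t|\leq1$, we set
\[
H(t):=Z_{s}(1,t)=\re\,(1+it/k)^{q-1}>0.
\]
The function $Z$ is even in each variable and $Z(s,t)=-Z(t,s)$, so $-Z_{t}(s,1)=H(s)$ and
\[
\Omega=\{|x_{2}|<1,\ |x_{1}|<H(x_{2})\},
\qquad
\Omega^{*}=\{|y_{1}|<1,\ |y_{2}|<H(y_{1})\}.
\]
Since $|q-3|<q$, formula \eqref{eq:q} gives
\[
H''(t)=-\frac{(q-1)(q-2)}{k^{2}}\re\,(1+it/k)^{q-3}<0
\qquad(|t|\leq1).
\]
Both domains are therefore convex, and $T$ is the Brenier map from $f\dd x$ on $\Omega$ to Lebesgue measure on $\Omega^{*}$. As $H(0)=1$, the segment $[0,1)\times\{0\}$ lies in $\Omega$.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{question}
What is the optimal H\"older exponent of the gradient for strictly convex solutions of \eqref{eq:MA} in dimension $d\geq3$? Does it also hold up to the boundary for Brenier maps between bounded convex domains?
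\end{question}

Products of the example in Section \ref{sec:sharp} with the identity map on a cube show that this exponent is at most $\alpha$. Our proof does not extend, because the equation for the partial Legendre transform is linear only in the plane.

\begin{question}
What is the smallest power of the logarithm for which Corollary \ref{cor:log} holds?
\end{question}

\section*{AI disclosure}

This paper, including its proofs, was written by an AI system. No step relies on numerical computation.

\end{document}
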